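# Design-dependent optimal rates for dynamic vector mode regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear models for the conditional mode of a $G$-dimensional response whose conditional density has $s\ge3$ bounded derivatives and a uniformly well-separated, non-degenerate peak. Under a growth condition on the regressors, which need not be stationary or have moments, the minimax rate is determined by their $\ell_p$ norm, where $p=(G+2s)/(s-1)$. A min-max estimator attains this rate without knowledge of the persistence or the tails of the data. The rate is $T^{1/p}$ for stationary ergodic regressors with $p$ moments and $T^{1/2+1/p}$ for unit-root regressors. In a stable autoregression whose errors have tail index $\kappa<p$ in every direction, the slopes converge at rate $T^{1/\kappa}$, whatever the value of $G$. For stationary, integrated and trending regressors whose stationary part has $p$ moments, one Newton step gives a centred mixed normal limit at the same rate, and Wald statistics are asymptotically chi-squared.

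*JEL classification code:* C13, C14, C32.

*Key words:* Heavy tails, Minimax rate, Multivariate conditional mode, Unit roots, Vector autoregression.

## 1. INTRODUCTION

The conditional mode of a random vector describes its most likely joint outcome and is defined however heavy the tails are. This makes it a natural target in systems of macroeconomic and financial variables. Such variables are often very persistent or have few moments, so a theory of mode regression for them should allow for both features.

Building on Lee (1989) and Kemp and Santos Silva (2012), Kemp, Parente and Santos Silva (2015, 2020), henceforth KPS, proposed a kernel estimator for systems of $G$ equations defined by a mode restriction.[^1] Their main result, Theorem 3, gives asymptotic normality for stationary ergodic data, a conditional density with three bounded derivatives, and regressors with more than $G+4$ moments. The rate is slower than $T^{2/(G+6)}$, though it can be made arbitrarily close to it.

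The exponent is familiar. For independent observations from a density with $s$ derivatives, Tsybakov (1990) showed that the minimax rate for the mode is $T^{(s-1)/(G+2s)}$; see also Has'minskii (1979), Romano (1988), Klemelä (2005), and Arias-Castro, Qiao and Zheng (2022). For one equation and independent data, Yao and Li (2014) reach $T^{2/7}$ with an asymptotic bias, and Yamasaki and Tanaka (2023) study the choice of kernel. Ullah, Wang and Yao (2022) and T. Wang (2025) treat weakly dependent data. Integrated and infinite-variance regressors are well understood for M-estimators with a fixed loss function (Davis, Knight and Liu, 1992; Phillips, 1995), but we know of no such theory for the conditional mode.

In this paper we show that the classical exponent is one case of a general rule. Let $Z_t$ denote the regressors and put $p=(G+2s)/(s-1)$. The information available to distinguish coefficient matrices that differ by $\Delta$ is measured by

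$$
d_T(\Delta)=\sum_{t=1}^T\min(1,\|\Delta Z_t\|)^p .
$$

Suppose the conditional densities have $s\ge 3$ bounded derivatives and a uniformly well-separated, non-degenerate peak. No procedure can reliably detect differences for which $d_T$ is small. Our estimator has an error whose $d_T$ is $O_p(\ln^2T)$ for any predictable regressors of polynomial growth, and $O_p(1)$ under a further condition on the design. For $s=3$ these results, together with a limit theorem for a one-step version of the estimator, have three consequences.

First, under the assumptions of KPS on the data we obtain a centred normal limit at exactly the rate $T^{2/(G+6)}$, using only $(G+6)/2$ moments. Second, the same statistics remain valid with the unit roots, near unit roots and trends allowed by Assumption B5 below, and the critical values do not change. Third, in a stable autoregression whose errors have tail index $\kappa<(G+6)/2$ in every direction, the optimal rate for the slopes is $T^{1/\kappa}$. For those coefficients the curse of dimensionality noted by KPS disappears.

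Several of our tools are borrowed. Estimation by pairwise comparisons goes back to Le Cam and to Birgé (2006), and the min-max form follows Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017). The control of an exponentiated random field through its smoothness is in the spirit of Ibragimov and Has'minskii (1981). The lower bound is a two-point argument with a local perturbation, as in the papers on the unconditional mode. Mixed normality comes from asymptotic orthogonality of martingales, as in Revuz and Yor (1999, Ch. XIII) and Q. Wang (2014). The new ingredient in the estimator is a bandwidth that depends on the observation and on the pair of coefficients being compared.

Section 2 defines the estimators and states the general results. Section 3 applies them to vector autoregressions, and Section 4 concludes. Proofs are in the appendix.

[^1]: Our comparisons, and the numbers of their assumptions and theorems, refer to the 2015 version.

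## 2. MAIN RESULTS

### 2.1. Model and estimator

Let

$$
Y_t=A_0Z_t+U_t,\qquad t=1,\dots,T, \tag{1}
$$

where $Y_t$ is $G\times1$ and $Z_t$ is $K\times1$. There is a filtration such that $Y_t$ is $\mathcal F_t$-measurable and $Z_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the error $U_t$ has a density $f_t$ that is maximized at zero. The law of the data, including $A_0$, may change with $T$.

We write $\|\cdot\|$ for the Euclidean norm of an array and $|f|_j=\max_{0\le i\le j}\sup_u\|f^{(i)}(u)\|$. Fix an integer $s\ge3$ and define

$$
p=\frac{G+2s}{s-1}=2+\frac{G+2}{s-1},\qquad \rho(v)=\min(1,\|v\|),\qquad c_t=\inf_{u\ne0}\frac{f_t(0)-f_t(u)}{\rho(u)^2}.
$$

The number $c_t\ge0$ measures how pronounced the peak is.

Moving the mode of an $s$-smooth density by a small vector $v$ requires changing the density over a region of width about $\|v\|^{1/(s-1)}$. We use this width as the bandwidth. For a kernel $\mathcal K$ and $0<\eta\le1$, let

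$$
\psi(u,v,\eta)=\eta h^2\left[\mathcal K\!\left(\frac{u-v}{h}\right)-\mathcal K\!\left(\frac uh\right)\right],\qquad h=\eta\,\rho(v)^{1/(s-1)},
$$

with $\psi(u,0,\eta)=0$. The evidence in favour of $A^\dagger$ against $A$ is

$$
\Psi_T(A,A^\dagger)=\sum_{t=1}^T\psi\big(Y_t-AZ_t,\ (A^\dagger-A)Z_t,\ \eta\big),\qquad \eta=\big[1+d_T(A^\dagger-A)\big]^{-1/(2G+6)} .
$$

Note that $\Psi_T(A,A^\dagger)=-\Psi_T(A^\dagger,A)$. Over the parameter space $\mathcal A$, our estimator is

$$
\widehat A_T\in\arg\min_{A\in\mathcal A}\ \max_{A^\dagger\in\mathcal A}\ \Psi_T(A,A^\dagger). \tag{2}
$$

It involves no bandwidth choice. If $h$ and $\eta$ were held fixed, (2) would reduce to the KPS estimator.

For inference we take one Newton step on the KPS criterion. Let $\widehat U_t=Y_t-\widehat A_TZ_t$ and $\mathcal M=\int\nabla\mathcal K\,\nabla\mathcal K'\,du$. For bandwidths $\delta_T$ and $b_T$, define

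$$
\begin{aligned}
\widehat S_T&=-\frac1{T\delta_T^{G+1}}\sum_t Z_t\otimes\nabla\mathcal K(\widehat U_t/\delta_T),\\
\widehat H_T&=\frac1{Tb_T^{G+2}}\sum_t Z_tZ_t'\otimes\mathcal K^{(2)}(\widehat U_t/b_T),\\
\widehat B_T&=\frac1{Tb_T^{G}}\sum_t\mathcal K(\widehat U_t/b_T)\,Z_tZ_t'\otimes\mathcal M .
\end{aligned}
$$

The one-step estimator and its estimated covariance matrix are

$$
\operatorname{vec}\widetilde A_T=\operatorname{vec}\widehat A_T-\widehat H_T^{-1}\widehat S_T,\qquad 
\widehat V_T=(T\delta_T^{G+2})^{-1}\widehat H_T^{-1}\widehat B_T\widehat H_T^{-1}. \tag{3}
$$

They may be defined arbitrarily when $\widehat H_T$ is singular.

### 2.2. Asymptotic results

For a non-random non-singular $K\times K$ matrix $D_T$ and a number $\tau>0$, put

$$
R_{1T}=\sum_t\|D_T^{-1}Z_t\|^p,\qquad 
R_{2T}=\sup_\Delta\frac{d_T(\Delta)}{\sum_tc_t\,\rho(\Delta Z_t)^p},\qquad 
R_{3T}=\sup_\Delta\frac{\|\Delta D_T\|^\tau}{1+d_T(\Delta)} .
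$$

The suprema are over $\Delta\in\mathcal A-\mathcal A$, with $0/0=0$. We use the following assumptions.

**B1.** *(Conditional Density I)* For every $t$, $T$ and history, $f_t$ is $s$ times differentiable and $|f_t|_s\le L$.

**B2.** *(Parameter Space)* $\mathcal A$ is a fixed compact set containing $A_0$.

**B3.** *(Kernel Function)* $\mathcal K$ is three times continuously differentiable, vanishes outside the unit ball, integrates to one, and has vanishing moments of orders $1,\dots,s-1$.

**B4.** *(Design)* For some sequence $D_T$ and some $\tau>0$, each of $R_{1T}$, $R_{2T}$ and $R_{3T}$ is $O_p(1)$.

The condition on $R_{2T}$ holds whenever $c_t\ge c>0$. The other two parts of B4 say that $D_T$ is the $\ell_p$ scale of the regressors. The estimator does not use $D_T$.

**Theorem 1 (Existence and Rate)** *Under B1–B3 there is a measurable solution of (2). For every $R\ge1$ and $\tau>0$ there is a constant $C$, depending only on $R$, $\tau$, $G$, $K$, $s$, $L$, $\mathcal K$ and $\mathcal A$, such that for all $T$, $D_T$ and $x\ge1$:*

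$$
\Pr\Big(\max(R_{1T},R_{2T})\le R,\ \ d_T(\widehat A_T-A_0)>C\,[x+\ln(2+\|D_T\|)]^2\Big)\le e^{-x}, \tag{4}
$$

$$
\Pr\Big(\max(R_{1T},R_{2T},R_{3T})\le R,\ \ d_T(\widehat A_T-A_0)>Cx^2\Big)\le e^{-x}. \tag{5}
$$

*In particular, under B1–B4, $(\widehat A_T-A_0)D_T=O_p(1)$.*

If $c_t\ge c>0$ and $\max_t\|Z_t\|=O_p(T^k)$ for some $k\ge0$, then (4) with $D_T=T^{k+1}I_K$ gives $d_T(\widehat A_T-A_0)=O_p(\ln^2T)$. Nothing else is required of the regressors.

We turn to optimality. A law for the sample consists of the conditional densities of $Y_t$ and a *regressor mechanism*. By this we mean the distribution of the initial information together with the transition kernels that generate the rest of $\mathcal F_t$, including $Z_{t+1}$, from $\mathcal F_{t-1}$ and $Y_t$. In an autoregression the mechanism is just the initial distribution and the taking of lags. Fix a mechanism, and let $\mathcal P(L,c)$ be the set of laws of the form (1) with $|f_t|_s\le L$ and $c_t\ge c$ for every history.

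**Theorem 2 (Lower Bound)** *Let $0<\varepsilon<c$. There is $\beta>0$, depending only on $G,s,L,c,\varepsilon$, with the following property. For every $T$, every $P\in\mathcal P(L,c)$ with coefficient $A_0$, and every $\Delta$, there is $P'\in\mathcal P(L+\varepsilon,c-\varepsilon)$ with coefficient $A_0+\Delta$ such that*

$$
\sup_{E}|P(E)-P'(E)|\le\varepsilon+P\big(d_T(\Delta)>\beta\big). \tag{6}
$$

*Suppose also that $R_{1T}=O_p(1)$ under $P$. Then there is $r>0$ such that, for all large $T$ and each entry $(i,j)$, one such $P'$ has the following property. For any estimator, with error $\mathsf E$, the event $|(\mathsf ED_T)_{ij}|\ge r$ has probability at least $1/2-\varepsilon$ under $P$ or under $P'$.*

The alternative in the second part has $\|\Delta D_T\|=2r$ and is within $2\varepsilon$ of $P$ in total variation. Hence the probability that $\max(R_{1T},R_{3T})\le R$ changes by at most $2\varepsilon$, while $R_{2T}\le1/(c-\varepsilon)$. If $A_0$ stays in the interior of $\mathcal A$, away from the boundary, and $D_T^{-1}\to0$, both laws are covered by (5). In this sense $D_T$ is the minimax rate, entry by entry and with no logarithmic gap.

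For the limit distribution we allow regressors with a stationary part and a slowly moving part, either of which may be absent.

**B5.** *(Regressors)* $Z_t=\Gamma_TW_t$, where $W_t=w(\zeta_t,X_{tT})$ and $w(\zeta,x)=(\xi(\zeta)',x')'$. Moreover:

(i) $\Gamma_T$ is non-random and non-singular, with $\|\Gamma_T\|=O(T^k)$ for some $k\ge0$.

(ii) $\zeta_t$ and $X_{tT}$ are $\mathcal F_{t-1}$-measurable, and $\mathrm E\|\xi(\zeta_t)\|^p<\infty$.

(iii) There is a square-integrable martingale difference sequence $(e_t,\mathcal F_t)$ such that $(\zeta_t,e_t)$ is strictly stationary and ergodic, with a law that does not depend on $T$.

(iv) With $M_T(r)=T^{-1/2}\sum_{t\le Tr}e_t$ and $X_T(r)=X_{\max(1,\lceil Tr\rceil),T}$, we have $(M_T,X_T)\Rightarrow(M,X)$ in $D[0,1]$, where $X$ is continuous and is a measurable function of the Brownian motion $M$.

(v) $\langle ww'\rangle$ is almost surely non-singular. Here $\langle\phi\rangle=\int_0^1\!\int\phi(\zeta,X(r))\,\pi(d\zeta)\,dr$ and $\pi$ is the law of $\zeta_t$.

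**B6.** *(Conditional Density II)* $f_t=f(\cdot\,|\zeta_t,X_{tT})$ for a jointly measurable family of densities. Each member satisfies the bound in B1, has its unique global maximum at zero, and has a negative definite Hessian there. For each $\zeta$, the map $x\mapsto f(\cdot\,|\zeta,x)$ is continuous in $|\cdot|_s$.

**B7.** *(Bandwidths)* $\delta_T=\gamma T^{-1/(G+2s)}$ for a constant $\gamma>0$. Also $b_T\to0$ and $b_T^{G+4}T^{\nu/p}\to\infty$, where $\nu=\min(1,p-2)$.

B6 needs no uniform lower bound on $c_t$, and it lets the shape of the error distribution depend on the level of the integrated variables.

**Theorem 3 (Asymptotic Normality)** *Under B1–B3 and B5–B7, Assumption B4 holds with $D_T=T^{1/p}\Gamma_T$. Define*

$$
B=\langle f(0)\,ww'\rangle\otimes\mathcal M,\qquad H=\langle ww'\otimes f^{(2)}(0)\rangle .
$$

*Then, with $\mathcal Z$ a standard normal vector independent of $(B,H)$,*

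$$
\gamma^{(G+2)/2}\,T^{1/p}\operatorname{vec}\big[(\widetilde A_T-A_0)\Gamma_T\big]\xrightarrow{d}(H^{-1}BH^{-1})^{1/2}\mathcal Z .
$$

Assumptions A1–A3, A5, A8 and A10 of KPS imply B1, B2, B5 and B6 with $s=3$. To see this, take $\Gamma_T=I_K$, let $\zeta_t$ be the infinite past, set $e_t=0$ and omit $X$. The matrices $B$ and $H$ are then their $B_0$ and $D_0$, computed with our kernel, and the normalization equals $(T\delta_T^{G+2})^{1/2}$. We thus obtain their limit with $T\delta_T^{G+6}$ constant, where they require it to vanish. The moment order falls from above $G+4$ to $(G+6)/2$, and $A_0$ need not be interior.[^2] Like their theorem, ours is pointwise in the family of error densities, so the freedom to choose $\gamma$ does not conflict with Theorem 2.

The last result of this section shows that inference needs no knowledge of $\Gamma_T$.

**Theorem 4 (Wald Statistics)** *Under the assumptions of Theorem 3, let $C_T$ be any non-random $q\times GK$ matrices of rank $q$, and let $\epsilon_T=C_T\operatorname{vec}(\widetilde A_T-A_0)$. Then*

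$$
\epsilon_T'\big(C_T\widehat V_TC_T'\big)^{-1}\epsilon_T\xrightarrow{d}\chi^2_q .
$$

[^2]: In the stationary case the usual trimming device removes the moment condition altogether. Apply the theorem to the regressors $Z_t1\{\|Z_t\|\le r\}$, with $r$ large enough for B5(v). Dates with a zero regressor contribute nothing to the sums in (2) and (3), so the estimators remain feasible.

## 3. VECTOR AUTOREGRESSIONS

Consider

$$
Y_t=\mu+\Phi_1Y_{t-1}+\dots+\Phi_mY_{t-m}+U_t, \tag{7}
$$

so that $Z_t=(1,x_t')'$ with $x_t=(Y_{t-1}',\dots,Y_{t-m}')'$.

We first illustrate B5 with $m=1$ and i.i.d. errors that have $p$ moments and a density as in B6. Let $\Phi_1=Q\operatorname{diag}(I+\Lambda/T,\Phi_*)Q^{-1}$, with $\Phi_*$ stable, and write $Q^{-1}Y_t=(y_{1t}',y_{2t}')'$. Suppose that $y_{10}=O_p(1)$, that $y_{2t}$ is started in its stationary law, and that the first block of $Q^{-1}(\mu+\mathrm EU_t)$ is zero. Take

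$$
e_t=U_t-\mathrm EU_t,\qquad \xi(\zeta_t)=(1,y_{2,t-1}')',\qquad X_{tT}=T^{-1/2}y_{1,t-1}.
$$

Then $X$ is a non-degenerate Ornstein–Uhlenbeck process driven by $M$ (Phillips, 1988), and B5 holds. The coefficients on $y_{1,t-1}$ converge at rate $T^{1/2+1/p}$ and the others at rate $T^{1/p}$. If $\Lambda=0$ and the drift is not zero, one linear combination of $y_{1t}$ behaves as a linear trend, and its coefficients converge at rate $T^{1+1/p}$.

In these cases Theorem 4 gives chi-squared tests, including tests of a unit root. The reason is that the score uses only errors within $\delta_T$ of zero, and these make a negligible contribution to the stochastic trend. If the errors were known to be i.i.d., least squares would estimate the unit-root coefficients at rate $T$. Theorem 2 shows that the mode restriction alone does not permit this.

Next we let the errors have heavy tails. They need not be independent or stationary.

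**B8.** *(Heavy Tails)* In (7) the coefficients are fixed, all eigenvalues of the companion matrix lie inside the unit circle, $x_1=O_p(1)$, and $c_t\ge c>0$. For some $0<\kappa\le p$ and $L_1<\infty$, all unit vectors $a$ and all $y\ge1$,

$$
L_1^{-1}y^{-\kappa}\le\Pr\big(|a'U_t|>y\mid\mathcal F_{t-1}\big)\le L_1y^{-\kappa}.
$$

**Theorem 5 (Heavy Tails)** *Under B1–B3 and B8, Assumption B4 holds with $D_T=\operatorname{diag}(T^{1/p},a_TI_{Gm})$, where*

$$
a_T=T^{1/\kappa}\quad\text{if }\kappa<p,\qquad a_T=(T\ln T)^{1/p}\quad\text{if }\kappa=p .
$$

*Hence $\widehat A_T$ estimates $\mu$ at rate $T^{1/p}$ and $\Phi_1,\dots,\Phi_m$ at rate $a_T$. Both rates are optimal in the sense of Theorem 2.*

For example, take $s=3$, ten equations, and multivariate Student errors with four degrees of freedom. The slopes converge at rate $T^{1/4}$, whereas the classical rate is $T^{1/8}$. The KPS moment condition fails in this example.

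## 4. CONCLUDING REMARKS

Under the stated conditions, the accuracy attainable in vector mode regression is set by the $\ell_p$ size of the regressors. One estimator attains it for stationary, integrated, trending and heavy-tailed designs.

The results have limits. The smoothness order $s$ is taken as known. We give no limit distribution at the faster rates of Theorem 5, and our bounds are not informative for explosive roots. We do not know the best logarithmic factor in (4). Finally, (2) is a non-convex min-max problem, and we have not studied its computation or its behaviour in simulations.

## APPENDIX

### A1. Proofs

We write $\mathrm E_{t-1}$ for expectation given $\mathcal F_{t-1}$, computed from $f_t$ whenever it involves only $U_t$ and predictable quantities. The letter $C$ denotes positive constants that may change from line to line. Put

$$
f_{t,h}(v)=h^{-G}\,\mathrm E_{t-1}\mathcal K\!\left(\frac{U_t-v}{h}\right)=\int\mathcal K(x)f_t(v+hx)\,dx .
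$$

We use the following standard results.

*Burkholder's inequality* (Hall and Heyde, 1980, Theorem 2.11). For martingale differences $m_t$ and $q\ge2$,

$$
\mathrm E\Big\|\sum m_t\Big\|^q\le C\,\mathrm E\Big(\sum\mathrm E_{t-1}\|m_t\|^2\Big)^{q/2}+C\,\mathrm E\max_t\|m_t\|^q .
$$

*Morrey's inequality* (Adams and Fournier, 2003, Ch. 4). For a Lipschitz function $F$ on a cube in $\mathbb R^n$ and $q>n$,

$$
\sup_{a,a^\dagger}|F(a)-F(a^\dagger)|^q\le C\!\int\|\nabla F\|^q,\qquad \sup|F|^q\le C\!\int\big(|F|^q+\|\nabla F\|^q\big).
$$

*The martingale central limit theorem* (Helland, 1982). Under the conditional Lindeberg condition, a martingale array whose summed conditional variances converge in probability to a constant is asymptotically normal. If the conditional variance accumulated up to stopping times indexed by $u$ converges to $u$ for every $u$, the time-changed partial sums converge to Brownian motion.

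**Proof of Theorem 1** The function $\Psi_T$ is continuous on the compact set $\mathcal A\times\mathcal A$. A measurable solution of (2) therefore exists by Jennrich (1969, Lemma 2).

Work on the event $\max(R_{1T},R_{2T})\le R$ and apply Lemma 2 with $D=R^{1/p}D_T$. For $\Delta\in\mathcal A-A_0$, take $\theta=\Delta D$, $d=d_T(\Delta)$ and $\eta=(1+d)^{-1/(2G+6)}$. The first term on the right of (10) is at most

$$
\Big(C\eta-\frac1R\Big)\frac d{\sqrt{1+d}}\le C-\frac{\sqrt d}{2R},
$$

because $\eta\to0$ as $d\to\infty$. Hence, outside an event of probability $e^{-x}$, for all such $\Delta$,

$$
\Psi_T(A_0,A_0+\Delta)\le Cx+\ell(\Delta),\qquad \ell(\Delta)=C\ln(2+\|\Delta D_T\|)-\frac{\sqrt{d_T(\Delta)}}{2R}.
$$

By antisymmetry and (2),

$$
-\Psi_T(A_0,\widehat A_T)=\Psi_T(\widehat A_T,A_0)\le\max_{A^\dagger}\Psi_T(\widehat A_T,A^\dagger)\le\max_{A^\dagger}\Psi_T(A_0,A^\dagger).
$$

It follows that

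$$
-\ell(\widehat A_T-A_0)\le2Cx+\sup_\Delta\ell(\Delta). \tag{8}
$$

Since $\mathcal A$ is bounded, $\ln(2+\|\Delta D_T\|)\le C\ln(2+\|D_T\|)$, and (8) gives (4).

If also $R_{3T}\le R$, then $\ln(2+\|\Delta D_T\|)\le C\ln(2+d_T(\Delta))$. Thus $\ell(\Delta)\le C-\sqrt{d_T(\Delta)}/(4R)$, and (8) gives (5). The last claim follows from $\|\Delta D_T\|^\tau\le R_{3T}(1+d_T(\Delta))$. □

**Proof of Theorem 2** Let $f$ be a density with $|f|_s\le L$ and $f(0)-f(u)\ge c\rho(u)^2$. Then $f(0)\ge c$ and $\|\nabla f(v)\|\le L\|v\|$. Fix a smooth even function $\chi$ that equals one near zero and vanishes outside the unit ball. Define $g_0=0$ and, for $v\ne0$,

$$
g_v(u)=-\nabla f(v)'(u-v)\,\chi\!\left(\frac{u-v}{h}\right),\qquad h=\lambda\|v\|^{1/(s-1)} .
$$

This function is odd about $v$, so it integrates to zero. Also $\nabla(f+g_v)(v)=0$ and

$$
\sup_u\|g_v^{(j)}(u)\|\le C\|v\|h^{1-j},\qquad 0\le j\le s .
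$$

For $j=s$ the bound is $C\lambda^{1-s}$, and we fix $\lambda$ to make it at most $\varepsilon$. For $j<s$ it tends to zero with $v$.

There is therefore $v_0\in(0,1)$, depending only on $G,s,L,c,\varepsilon$, such that the following hold when $\|v\|\le v_0$. On the support of $g_v$ we have $f\ge c/2\ge|g_v|$, so $\tilde f=(f+g_v)(\cdot+v)$ is a density. Moreover $|\tilde f|_s\le L+\varepsilon$ and, since $s\ge3$, $|\tilde f-f|_2\le\varepsilon/2$. The gradient of $\tilde f-f$ vanishes at zero, so

$$
\big|(\tilde f-f)(u)-(\tilde f-f)(0)\big|\le\varepsilon\rho(u)^2 .
$$

Hence $\tilde f(0)-\tilde f(u)\ge(c-\varepsilon)\rho(u)^2$. Finally,

$$
\int g_v^2/f\le C\|v\|^2h^{G+2}\le C_1\|v\|^p . \tag{9}
$$

Put $v_t=\Delta Z_t$. Define $P'$ by keeping the mechanism and giving $Y_t-(A_0+\Delta)Z_t$ the conditional density $\tilde f_t$, built from $f_t$ and $v_t$, when $\|v_t\|\le v_0$. Otherwise give it the density $f_t$. Then $P'\in\mathcal P(L+\varepsilon,c-\varepsilon)$.

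Take $\beta<v_0^p$, and let $\iota_t$ be the predictable indicator of $\sum_{i\le t}\rho(v_i)^p\le\beta$. On $F=\{d_T(\Delta)\le\beta\}$, the density of $P'$ with respect to $P$ is

$$
\mathcal L=\prod_t\big[1+\iota_t\,g_{t,v_t}(U_t)/f_t(U_t)\big].
$$

Under $P$ we have $\mathrm E\mathcal L=1$. By (9) and iterated expectations, $\mathrm E[\mathcal L^2\exp(-C_1\sum\iota_t\|v_t\|^p)]\le1$, so $\mathrm E\mathcal L^2\le e^{C_1\beta}$. For any event $E$,

$$
P(E)-P'(E)\le P(F^c)+\mathrm E|\mathcal L-1|\le P(F^c)+(e^{C_1\beta}-1)^{1/2}.
$$

Choosing $\beta$ small and passing to complements gives (6).

For the second part, let $\Delta D_T$ have $2r$ in position $(i,j)$ and zeros elsewhere. Then $d_T(\Delta)\le(2r)^pR_{1T}$, so for small $r$ the right side of (6) is at most $2\varepsilon$. No estimate of this entry is at distance less than $r$ from both true values. The two error probabilities therefore sum to at least $1-2\varepsilon$. □

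**Proof of Theorem 3** Lemma 4 gives B4, so $\widehat\theta=(\widehat A_T-A_0)D_T=O_p(1)$ by Theorem 1. Let $J_T=\Gamma_T\otimes I_G$ and $\bar H_T=J_T^{-1}\widehat H_TJ_T'^{-1}$. From (3),

$$
\operatorname{vec}\big[(\widetilde A_T-A_0)D_T\big]=\operatorname{vec}\widehat\theta-\bar H_T^{-1}\,T^{1/p}J_T^{-1}\widehat S_T .
$$

By Lemma 5, $T^{1/p}J_T^{-1}\widehat S_T=N_T+H_T\operatorname{vec}\widehat\theta+o_p(1)$. By Lemma 7, $\bar H_T=H_T+o_p(1)$. Since $H_T\Rightarrow H$ and $H$ is non-singular, the display equals $-H_T^{-1}N_T+o_p(1)$. Lemma 6 completes the proof. □

**Proof of Theorem 4** By Lemmas 4, 6 and 7,

$$
T\delta_T^{G+2}J_T'\widehat V_TJ_T\Rightarrow H^{-1}BH^{-1}
$$

jointly with the convergence in Theorem 3. The statistic is unchanged if $C_T$ is premultiplied by a non-singular matrix, so we may assume that $C_TJ_T'^{-1}$ has orthonormal rows. Every subsequence then has a further subsequence along which this matrix converges to one of rank $q$. Along it the limit of the statistic is $\chi^2_q$ given $(B,H)$, and hence unconditionally. □

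**Proof of Theorem 5** Clearly $R_{2T}\le1/c$. Write $x_{t+1}=Fx_t+E(\mu+U_t)$, where $F$ is the companion matrix and $E=(I_G,0,\dots,0)'$. Since $\|F^j\|$ decays geometrically, for each $r>0$,

$$
\sum_{t\le T}\|x_t\|^r\le C\Big(\|x_1\|^r+T+\sum_{t\le T}\|U_t\|^r\Big).
$$

By B8, $\max_t\|U_t\|=O_p(T^{1/\kappa})$. For $y\ge2$, the truncated moment $\mathrm E\|U_t\|^p1\{\|U_t\|\le y\}$ is at most $Cy^{p-\kappa}$ if $\kappa<p$, and at most $C\ln y$ if $\kappa=p$. Hence $\sum\|x_t\|^p=O_p(a_T^p)$ and $R_{1T}=O_p(1)$.

It remains to bound $R_{3T}$. Divide the sample into $n=\lfloor T/(m+1)\rfloor$ consecutive blocks of $m+1$ dates. Taking $r<\kappa$ above gives $\sum\|x_t\|^r=O_p(T)$. So, for a large constant $r_0$, the event $\mathcal G$ that at most $n/2$ dates have $\|x_t\|>r_0$ has probability as close to one as we wish.

*Step 1: counting large increments.* The matrix $(E,FE,\dots,F^{m-1}E)$ is block triangular with identity diagonal blocks. Thus for each unit vector $a$ there is $j\le m$ with $\|E'(F^{j-1})'a\|\ge1/C$. Let $b$ be the unit vector in the direction of $E'(F^{j-1})'a$.

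Let $t$ be the first date of a block and let $y$ be large. By B8, for a large constant $C_2$, the event

$$
|b'U_t|>y,\qquad \|U_t\|\le C_2y,\qquad \|U_{t+i}\|\le\sqrt y\quad(1\le i<m)
$$

has probability at least $y^{-\kappa}/C$ given $\mathcal F_{t-1}$. If it occurs and $\|x_t\|\le r_0$, we call the block a success. In that case $x_{t+j}-x_t=F^{j-1}EU_t+O(\sqrt y)$. Therefore

$$
y/C\le|\tilde a'(x_{t+j}-x_t)|\le Cy \tag{$*$}
$$

for all unit vectors $\tilde a$ within a fixed distance of $a$.

Let $S$ be the number of successes and $\bar S$ the sum of their probabilities, each conditional on the information before its block. On $\mathcal G$ we have $\bar S\ge\lambda_y:=Ty^{-\kappa}/C$. Since $\mathrm E\exp[-S+(1-e^{-1})\bar S]\le1$,

$$
\Pr(\mathcal G,\ S\le\lambda_y/4)\le e^{-\lambda_y/4}.
$$

Sum this bound over a finite net of vectors $a$ and over the levels

$$
y=2^{-i}T^{1/\kappa},\qquad i\ge i_0,\qquad y\ge T^{1/(4\kappa)} .
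$$

The sum is as small as we wish for large $i_0$. So, with probability close to one, for every unit $\tilde a$ and every level $y$, at least $Ty^{-\kappa}/C$ blocks satisfy $(*)$ for some $j\le m$. We work on this event and on $\mathcal G$.

*Step 2: slopes.* It is enough to consider one row $(\Delta_0,\Delta_1')$ of $\Delta$. By the triangle inequality for $\rho$,

$$
C\,d_T(\Delta)\ge\sum_t\sum_{j\le m}\rho\big(\Delta_1'(x_{t+j}-x_t)\big)^p,
$$

where $t$ runs over the first dates of the blocks. Put $u=a_T\|\Delta_1\|$ and take $\tilde a$ in the direction of $\Delta_1$.

Suppose $\kappa<p$. If $2^{i_0}<u\le T^{3/(4\kappa)}$, use the level with $2^i\le u<2^{i+1}$. This gives $Cd_T\ge u^\kappa$. For larger $u$, monotonicity gives $Cd_T\ge T^{3/4}$, while $u^\kappa\le CT$.

Suppose $\kappa=p$. There are at least $(\ln T)/C$ levels below $T^{1/(2p)}$, and each pair $(t,j)$ satisfies $(*)$ at a bounded number of levels. For $\|\Delta_1\|\le T^{-1/(2p)}$, summing over these levels gives $Cd_T\ge T\ln T\,\|\Delta_1\|^p=u^p$. For larger $\|\Delta_1\|$, monotonicity gives $Cd_T\ge T^{1/2}$, while $u^p\le CT\ln T$.

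In both cases $u^{\kappa/4}\le C(1+d_T(\Delta))$ for all admissible $\Delta$.

*Step 3: intercept.* If $|\Delta_0|<2r_0\|\Delta_1\|$, then $T^{1/p}|\Delta_0|\le2r_0u$. Otherwise $|\Delta_0+\Delta_1'x_t|\ge|\Delta_0|/2$ at half of the dates or more, and so $Cd_T\ge T|\Delta_0|^p$. Hence $R_{3T}=O_p(1)$ with $\tau=\kappa/4$. Theorems 1 and 2 give the remaining claims. □

**Lemma 1** *Assume B1 and B3. Let $v$ be $\mathcal F_{t-1}$-measurable, $\rho=\rho(v)$, $0<\eta\le1$, $\psi=\psi(U_t,v,\eta)$, and*

$$
I=1\{\|U_t\|\le h\}+1\{\|U_t-v\|\le h\}.
$$

*Then $|\psi|\le C$, $\mathrm E_{t-1}I^2\le Ch^G$, and*

$$
\mathrm E_{t-1}\psi\le\eta^{G+3}(C\eta-c_t)\rho^p,\qquad \mathrm E_{t-1}\psi^2\le C\eta^{G+4}\rho^p .
$$

*Moreover, $\psi$ is Lipschitz in $(v,\eta)$, and for $\|v\|\notin\{0,1\}$ we have $\|\partial_v\psi\|\le ChI$ and $|\partial_\eta\psi|\le Ch\rho I$.*

**Proof.** Note that $h^{G+2}=\eta^{G+2}\rho^{p-2}$. Taylor's theorem and B3 give $|f_{t,h}-f_t|\le Ch^s$ and $\|\nabla f_{t,h}-\nabla f_t\|\le Ch^{s-1}$ everywhere. Use the second bound when $\|v\|\le1$ and the first otherwise. This yields

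$$
f_{t,h}(v)-f_{t,h}(0)\le f_t(v)-f_t(0)+Ch^{s-1}\rho\le(C\eta^{s-1}-c_t)\rho^2 .
$$

Multiplying by $\eta h^{G+2}$ gives the bound on the mean. The bound on $\mathrm E_{t-1}I^2$ follows from $f_t\le L$.

Write $\psi=\eta g$ and regard $g$ as a function of $(v,h)$. Since $\min(h,\|v\|)\le\rho$, we have $|g|\le Ch\rho I$, which gives the bounds on $|\psi|$ and the second moment. Also $\|\partial_vg\|\le ChI$. With $\mathcal J(x)=2\mathcal K(x)-x'\nabla\mathcal K(x)$, which is bounded and Lipschitz,

$$
|\partial_hg|=h\,\big|\mathcal J((U_t-v)/h)-\mathcal J(U_t/h)\big|\le C\rho I .
$$

The chain rule, with $\|\partial_vh\|\le h/\rho$ and $\partial_\eta h=h/\eta$, gives the derivative bounds. As $\psi$ is continuous, it is Lipschitz. □

**Lemma 2** *Assume B1 and B3. Let $D$ be non-random and non-singular, and put $z_t=D^{-1}Z_t$. Outside an event of probability at most $Ce^{-x}$, either $\sum\|z_t\|^p>1$ or, for all $G\times K$ matrices $\theta$ and all $\eta\in(0,1]$,*

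$$
\sum_t\psi(U_t,\theta z_t,\eta)\le\eta^{G+3}\sum_t(C\eta-c_t)\rho(\theta z_t)^p+C\ln(2+\|\theta\|)+x. \tag{10}
$$

*The constant $C$ depends only on $G,K,s,L$ and $\mathcal K$.*

**Proof.** Replace $z_t$ by $z_t1\{\sum_{i\le t}\|z_i\|^p\le1\}$, which is predictable. We may thus assume $\sum\|z_t\|^p\le1$ always. Let $\psi_t=\psi(U_t,\theta z_t,\eta)$, $m_t=\psi_t-\mathrm E_{t-1}\psi_t$, and

$$
\Xi(\theta,\eta)=\sum_t\big[m_t-C_1\eta^{G+4}\rho(\theta z_t)^p\big].
$$

The $m_t$ are bounded, so $\mathrm E_{t-1}e^{2m_t}\le\exp(C\,\mathrm E_{t-1}m_t^2)$. By Lemma 1 we can choose $C_1$ so that $\mathrm Ee^{2\Xi}\le1$ for every $(\theta,\eta)$.

The field $\Xi$ is locally Lipschitz. For $z_t\ne0$, the set of $\theta$ with $\|\theta z_t\|\in\{0,1\}$ is Lebesgue null. By Fubini's theorem and dominated convergence, for almost every $(\theta,\eta)$ the gradients $\nabla m_t=\nabla\psi_t-\mathrm E_{t-1}\nabla\psi_t$ exist almost surely and are martingale differences. Lemma 1 gives

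$$
\|\nabla\psi_t\|\le C(1+\|\theta\|)\|z_t\|h_tI_t,\qquad h_t^{G+2}\le(\|\theta\|\|z_t\|)^{p-2}.
$$

Therefore $\|\nabla m_t\|\le C(1+\|\theta\|)$ and $\sum\mathrm E_{t-1}\|\nabla m_t\|^2\le C(1+\|\theta\|)^p$. The gradient of the remaining part of $\Xi$ is at most $C(1+\|\theta\|)^p$. With $q=GK+2$, Burkholder's inequality yields

$$
\mathrm E\|\nabla\Xi\|^{2q}\le C(1+\|\theta\|)^{2pq}.
$$

Let $\mathcal Q_k$ be the product of $(0,1]$ and the unit cube at the lattice point $k\in\mathbb Z^{GK}$. Apply Morrey's inequality to $e^{\Xi/q}$, followed by the Cauchy–Schwarz inequality:

$$
\mathrm E\sup_{\mathcal Q_k}e^{\Xi}\le C\int_{\mathcal Q_k}\mathrm E\big[e^{\Xi}(1+\|\nabla\Xi\|^q)\big]\le C(1+\|k\|)^{pq}.
$$

Summing over $k$ shows that

$$
\mathrm E\sup_{\theta,\eta}\,e^{\Xi(\theta,\eta)}(2+\|\theta\|)^{-(pq+GK+1)}\le C .
$$

By Markov's inequality, $\Xi\le C\ln(2+\|\theta\|)+x$ everywhere, outside an event of probability $Ce^{-x}$. Adding the bound on $\mathrm E_{t-1}\psi_t$ from Lemma 1 gives (10). □

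**Lemma 3** *Assume B5. Let $\phi(\zeta,x,a)$ be measurable in $\zeta$ and continuous in $(x,a)$, with $a$ in a compact set. Suppose that $\mathrm E\sup_{\|x\|\le r,\,a}\|\phi(\zeta_t,x,a)\|<\infty$ for every $r$, and put $\bar\phi(x,a)=\mathrm E\phi(\zeta_t,x,a)$. Then*

$$
\sup_a\Big\|T^{-1}\sum_t\phi(\zeta_t,X_{tT},a)-\int_0^1\bar\phi(X_T(r),a)\,dr\Big\|=o_p(1).
$$

*In particular, the average converges in distribution to $\langle\phi\rangle$, uniformly in $a$ and jointly with $(M_T,X_T)$.*

**Proof.** Split $[0,1]$ into $n$ equal blocks. Since $X$ is continuous, for each $\epsilon>0$ we can choose $r$, and then $n$, so that with probability close to one $\|X_T\|\le r$ and $X_T$ oscillates by at most $\epsilon$ on each block. The choice of $r$ does not depend on $\epsilon$.

Replace $X_T$ by its initial value on each block. The average changes by at most $T^{-1}\sum\omega(\zeta_t,\epsilon)$, where $\omega$ is the modulus of continuity of $\phi$ in $x$ on the ball of radius $r$, taken uniformly in $a$. This bound tends to $\mathrm E\omega(\zeta_t,\epsilon)$, which also bounds the change in the integral and vanishes as $\epsilon\to0$ by dominated convergence.

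On each block, the average of $\phi(\zeta_t,x,a)$ converges to $\bar\phi(x,a)$ uniformly over $\|x\|\le r$ and $a$, by the uniform ergodic theorem (Ranga Rao, 1962). This proves the first claim. The second follows by continuous mapping. □

In the remaining lemmas we assume the conditions of Theorem 3. We write $\delta=\delta_T$, $b=b_T$, $z_t=T^{-1/p}W_t$, and

$$
B_T=T^{-1}\sum f_t(0)W_tW_t'\otimes\mathcal M,\qquad H_T=T^{-1}\sum W_tW_t'\otimes f_t^{(2)}(0).
$$

**Lemma 4** *B4 holds with $D_T=T^{1/p}\Gamma_T$, and $\max_t\|z_t\|=o_p(1)$. Jointly with $(M_T,X_T)$, we have $(B_T,H_T)\Rightarrow(B,H)$. Almost surely, $B$ is positive definite and $H$ is negative definite.*

**Proof.** Lemma 3 gives $R_{1T}=T^{-1}\sum\|W_t\|^p=O_p(1)$ and the convergence of $(B_T,H_T)$. The bound on the maximum follows from the $p$-th moment of $\xi(\zeta_t)$ and the tightness of $X_T$. The matrix $\mathcal M$ is positive definite, because a non-zero function with compact support is not constant in any direction. Definiteness of $B$ and $H$ then follows from B5(v) and B6.

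A Lipschitz density vanishes at infinity. With B6, this shows that the peak constant $c(\zeta,x)$ of $f(\cdot\,|\zeta,x)$ is positive. It is at most $L$. It is continuous in $x$, because two densities $f,\tilde f$ with zero gradient at the origin have peak constants within $2|f-\tilde f|_2$ of each other. By Lemma 3,

$$
\ell_T:=\inf_{\|a\|=1}T^{-1}\sum c_t\,\rho(aW_t)^p\ \Rightarrow\ \inf_{\|a\|=1}\langle c\,\rho(aw)^p\rangle ,
$$

where $a$ ranges over $G\times K$ matrices. The limit is almost surely positive by compactness and B5(v). Thus $1/\ell_T=O_p(1)$.

Let $\lambda=\|\Delta\Gamma_T\|$. Since $\rho(\lambda v)\ge\min(1,\lambda)\rho(v)$,

$$
T\ell_T\min(1,\lambda)^p\le\sum c_t\,\rho(\Delta Z_t)^p\le L\,d_T(\Delta)\le LT\min(1,\lambda)^p\max(1,R_{1T}).
$$

This gives $R_{2T}=O_p(1)$ and $d_T(\Delta)\ge L^{-1}\ell_T\min(T,\|\Delta D_T\|^p)$. As $\|\Delta D_T\|\le CT^{k+1}$, we get $R_{3T}=O_p(1)$ with $\tau=1/(k+1)$. □

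Now define

$$
g_t(\theta)=-\gamma^{-G-2}\,\delta\,z_t\otimes\nabla\mathcal K\!\left(\frac{U_t-\theta z_t}{\delta}\right),\qquad N_T=\sum_t\big[g_t(0)-\mathrm E_{t-1}g_t(0)\big].
$$

Because $T^{2/p-1}=(\delta/\gamma)^{G+2}$, we have $T^{1/p}J_T^{-1}\widehat S_T=\sum g_t(\widehat\theta)$.

**Lemma 5** *For every $r$, $\ \sup_{\|\theta\|\le r}\big\|\sum g_t(\theta)-N_T-H_T\operatorname{vec}\theta\big\|=o_p(1)$.*

**Proof.** We first treat the conditional mean,

$$
\sum\mathrm E_{t-1}g_t(\theta)=T^{1/p-1}\sum W_t\otimes\nabla f_{t,\delta}(\theta z_t).
$$

Since third derivatives are bounded,

$$
\nabla f_{t,\delta}(v)=\nabla f_{t,\delta}(0)+f_t^{(2)}(0)v+O\big((\delta+\|v\|)\|v\|\big).
$$

The second term contributes $H_T\operatorname{vec}\theta$. The third contributes at most $C(\delta+\max\|z_t\|)T^{-1}\sum\|W_t\|^2=o_p(1)$.

For the first term, let $\mathcal R(u)$ be the remainder in the Taylor expansion of $\nabla f(u|\zeta,x)$ about zero to degree $s-1$, and put

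$$
\omega_\epsilon(\zeta,x)=\sup_{0<\|u\|\le\epsilon}\|\mathcal R(u)\|/\|u\|^{s-1}.
$$

This is bounded and continuous in $x$. It decreases to zero with $\epsilon$ by Peano's form of Taylor's theorem, which needs only the existence of the $s$-th derivative. B3 and $\nabla f_t(0)=0$ give $\|\nabla f_{t,\delta}(0)\|\le C\delta^{s-1}\omega_\epsilon(\zeta_t,X_{tT})$ once $\delta\le\epsilon$. As $T^{1/p}\delta^{s-1}=\gamma^{s-1}$, the first term contributes at most

$$
CT^{-1}\sum\|W_t\|\,\omega_\epsilon(\zeta_t,X_{tT})\Rightarrow C\langle\|w\|\,\omega_\epsilon\rangle .
$$

Letting $\epsilon\to0$ shows that this contribution is $o_p(1)$.

Next consider the martingale part $N_T(\theta)=\sum[g_t(\theta)-\mathrm E_{t-1}g_t(\theta)]$. If $p\le4$, then $\sum\|z_t\|^4\le R_{1T}^{4/p}$. If $p>4$, Hölder's inequality gives $\sum\|z_t\|^4\le T^{1-4/p}R_{1T}^{4/p}$, and $T^{1-4/p}\delta^G=C\delta^{2s-4}$. In both cases $\delta^G\sum\|z_t\|^4=o_p(1)$.

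So there are constants $\varrho_T\to0$ that bound both $\delta^G\sum\|z_t\|^4$ and $\max\|z_t\|$ with probability tending to one. Set $z_t=0$ from the first date at which either running quantity exceeds $\varrho_T$. This change is predictable and has no effect with probability tending to one.

We have $\|\partial_\theta g_t\|\le C\|z_t\|^21\{\|U_t-\theta z_t\|\le\delta\}$. Thus $\partial_\theta N_T(\theta)$ has increments bounded by $C\varrho_T^2$ and summed conditional variances bounded by $C\varrho_T$. Burkholder's inequality gives $\sup_\theta\mathrm E\|\partial_\theta N_T(\theta)\|^q\to0$ for $q=GK+1$. Morrey's inequality then yields $\sup_{\|\theta\|\le r}\|N_T(\theta)-N_T(0)\|=o_p(1)$. □

**Lemma 6** *$(N_T,B_T,H_T)\Rightarrow(N,B,H)$, where $N$ is $\mathcal N(0,\gamma^{-G-2}B)$ given $M$.*

**Proof.** Keep the stopping rule of Lemma 5. Fix a vector $\lambda$, write $g_t=g_t(0)$, and put $n_t=\lambda'(g_t-\mathrm E_{t-1}g_t)$. Then $|n_t|\le C\delta\varrho_T$. A change of variables gives

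$$
\sum\mathrm E_{t-1}g_tg_t'=\gamma^{-G-2}B_T+o_p(1),\qquad \sum\|\mathrm E_{t-1}g_t\|^2=O_p(T^{2/p-1}).
$$

Hence $V_T:=\sum\mathrm E_{t-1}n_t^2=\gamma^{-G-2}\lambda'B_T\lambda+o_p(1)$. In particular, $N_T$ is tight.

Since $\mathrm E_{t-1}e_t=0$ and $g_t$ vanishes unless $\|U_t\|\le\delta$, the Cauchy–Schwarz inequality gives

$$
T^{-1/2}\sum\|\mathrm E_{t-1}n_te_t\|\le O_p(1)\Big(T^{-1}\sum\mathrm E_{t-1}\|e_t\|^21\{\|U_t\|\le\delta\}\Big)^{1/2}=o_p(1). \tag{11}
$$

The last step holds because, for every $r$, the term in parentheses has expectation at most $Cr^2\delta^G+\mathrm E\|e_1\|^21\{\|e_1\|>r\}$. Also $T^{-1}\sum_{t\le Tr}\mathrm E_{t-1}e_te_t'\to r\,\mathrm Ee_1e_1'$ in probability, by the ergodic theorem and uniform integrability.

For $t>T$, let $n_t$ be independent random signs multiplied by $T^{-1/2}$. Define

$$
\beta_T(u)=\sum_{t\ge1}n_t\,1\Big\{\sum_{i\le t}\mathrm E_{i-1}n_i^2\le u\Big\}.
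$$

The indicators are predictable, and the summed conditional variance of $\beta_T(u)$ is $u+o(1)$. So $\beta_T$ converges to a standard Brownian motion $\beta$. By (11), the conditional covariances between $\beta_T$ and $M_T$ vanish. The martingale central limit theorem, applied to linear combinations of their values, shows that $(\beta_T,M_T)\Rightarrow(\beta,M)$ with $\beta$ and $M$ independent.

Since $X$ is a function of $M$, every subsequential limit of $(\beta_T,M_T,X_T)$ is $(\beta,M,X)$ with $\beta$ independent of $(M,X)$. Now $\lambda'N_T=\beta_T(V_T)$, and $\beta$ is continuous. Therefore

$$
\lambda'N_T\Rightarrow\beta\big(\gamma^{-G-2}\lambda'B\lambda\big)
$$

jointly with $(M_T,B_T,H_T)$. Given $M$, this limit is centred normal with variance $\gamma^{-G-2}\lambda'B\lambda$. As $\lambda$ is arbitrary, the conditional law of every subsequential limit of $N_T$ is as stated. □

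**Lemma 7** *$J_T^{-1}\widehat H_TJ_T'^{-1}=H_T+o_p(1)$ and $J_T^{-1}\widehat B_TJ_T'^{-1}=B_T+o_p(1)$.*

**Proof.** The first matrix equals

$$
T^{-1}b^{-G-2}\sum W_tW_t'\otimes\mathcal K^{(2)}\big((U_t-\widehat\theta z_t)/b\big).
$$

The function $\mathcal K^{(2)}$ is bounded and Lipschitz, hence Hölder of order $\nu$. Since $2+\nu\le p$, replacing $\widehat\theta$ by zero changes the matrix by at most

$$
Cb^{-G-3}\|\widehat\theta\|^\nu\,T^{-\nu/p}\,T^{-1}\sum\|W_t\|^{2+\nu}=o_p(1).
$$

After this replacement, the conditional means sum to $T^{-1}\sum W_tW_t'\otimes f_{t,b}^{(2)}(0)=H_T+O_p(b)$. The conditional variances sum to at most

$$
Cb^{-G-4}T^{-2}\sum\|W_t\|^4=O_p\big(b^{-G-4}T^{2/p-1}\big)=o_p(1),
$$

by B7 and $1-2/p\ge\nu/p$. A martingale whose conditional variances sum to $o_p(1)$ is itself $o_p(1)$, by stopping and Chebyshev's inequality. This proves the first claim. The second follows in the same way, with $b^{-G}\mathcal K$ in place of $b^{-G-2}\mathcal K^{(2)}$. □
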